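\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem*{q*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sph}{\mathbf{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\distort}{\operatorname{distort}}

\title[Simply connected manifolds embed with distortion below $\pi/2$]{Simply connected closed manifolds of dimension other than four always embed with distortion below $\pi/2$}
\author{Claude}
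\date{Autonomous unpublished manuscript}
\keywords{Gaussian kernel; distortion; isometric circle; simply connected manifold; Morse function.}
\subjclass[2020]{53C23, 46E22, 46B85, 57R40}

\begin{document}

\begin{abstract}
We show that there is an absolute constant $D_*<\pi/2$ such that every simply connected closed smooth manifold of dimension $\neq4$ embeds smoothly, with distortion at most $D_*$, in a Euclidean space of sufficiently high dimension. The same holds in any dimension for compact connected manifolds that have a handle decomposition without $1$-handles. This is a converse to Gromov's theorem that distortion below $\pi/2$ forces simple connectivity. It follows that a closed connected manifold of dimension $\neq4$ is simply connected if and only if it has a Riemannian metric with no isometrically embedded circle, and if and only if it has a metric whose Gaussian kernels all agree with positive definite kernels up to a uniform factor less than $\pi^2/4$ in the exponent.
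\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

This paper identifies the topological obstruction to comparing a geodesic distance closely with a Hilbert space distance, and hence to comparing geodesic Gaussian kernels with positive definite ones. For a subset $X$ of a Hilbert space, let $d_X(p,p')$ be the infimum of the lengths of the paths in $X$ from $p$ to $p'$. The \emph{distortion} of $X$, in the sense of Gromov, is
\[
\distort(X):=\sup_{p\neq p'}\frac{d_X(p,p')}{|p-p'|}.
\]
An \emph{isometric circle} in a Riemannian manifold $(\M,g)$ is a subset which, with the restriction of the geodesic distance $d_g$, is isometric to $\R/L\mathbb{Z}$ for some $L>0$.

\begin{theorem*}
There is an absolute constant $D_*<\pi/2$ such that, for every closed connected smooth manifold $\M$ of positive dimension $n\neq4$, the following are equivalent.
\begin{enumerate}
\item $\M$ is simply connected.
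\item $\M$ embeds smoothly in some Euclidean space with distortion at most $D_*$.
\item There are a Riemannian metric $g$ on $\M$ and a constant $1\le D<\pi/2$ such that, for every $\lambda>0$, some positive definite kernel $k_\lambda$ on $\M$ satisfies
\begin{equation}\label{eq: pinch}
e^{-\lambda d_g^2}\le k_\lambda\le e^{-\lambda d_g^2/D^2}.
\end{equation}
\item There is a Riemannian metric on $\M$ with no isometric circle.
\end{enumerate}
For $n=4$ one still has $(2)\Rightarrow(3)\Rightarrow(4)\Rightarrow(1)$, and $(2)$ holds whenever $\M$ has a handle decomposition without $1$-handles.
\end{theorem*}

The new implication is $(1)\Rightarrow(2)$. Its proof combines Morse theory with the cone over the feature map of a modified Gaussian kernel.

\section{Background and preliminaries}\label{sec: background}

\subsection{Gaussian kernels and the fundamental group}
A symmetric function $k$ on $X\times X$ is \emph{positive definite} if all its finite Gram matrices are positive semi-definite. Equivalently, $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for some \emph{feature map} $\varphi$ into a Hilbert space. By Schoenberg \cite{sch}, the Gaussian kernels $e^{-\lambda d^2}$ of a metric space are positive definite for all $\lambda>0$ exactly when the space embeds isometrically in a Hilbert space. Among complete Riemannian manifolds, only Euclidean spaces have this property \cite{flh}.

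Da Costa--Mostajeran--Ortega \cite{cmo} proved that on the circle no value of $\lambda$ works, and they asked whether every closed Riemannian manifold contains an isometric circle. Li \cite{li} used short non-contractible loops to extend their theorem to all closed manifolds with $\pi_1\neq0$, and pointed out that this argument has no counterpart when $\pi_1=0$. For symmetric spaces, see \cite{dmos}.

The obstruction in \cite{li} depends only on the topology, and it is stable, as Lemma~\ref{lem: circle} below shows. It is natural to ask whether simply connected manifolds, which can be very complicated, carry other obstructions of the same strength. The Main Theorem says that outside dimension four they do not.

\subsection{Isometric circles and distortion}
Gromov proved that a compact subset of Euclidean space with distortion less than $\pi/2$ is simply connected; see \cite[\S1.14]{gro2} and \cite[Proposition~3]{bsz}. We need the following version of his argument. Part (a) also underlies \cite{li} and \cite[Corollary~3.8]{lp}.

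\begin{lemma}\label{lem: circle}
Let $(\M,g)$ be a compact connected Riemannian manifold, possibly with boundary.
\begin{enumerate}[label=(\alph*)]
\item If $\pi_1(\M)\neq0$, then $\M$ contains an isometric circle.
\item If $\M$ contains an isometric circle, and for every $\lambda>0$ there is a positive definite kernel satisfying \eqref{eq: pinch}, then $D\ge\pi/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Arzel\`a--Ascoli theorem there is a shortest non-contractible loop. Suppose that two of its points were joined by a path shorter than both arcs between them. This path would form two shorter loops with the arcs, and at least one of them would be non-contractible.

(b) Rescale $g$ so that the circle is $\R/2\pi\mathbb{Z}$. A feature map $\varphi$ of $k_\lambda$ satisfies $|\varphi(x)-\varphi(y)|^2=2-2k_\lambda(x,y)\le2\lambda d_g^2(x,y)$. So its Fourier coefficients $a_j$ along the circle satisfy $\sum j^2|a_j|^2\le2\lambda$, and
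\[
2-2e^{-\lambda\pi^2/D^2}\le\frac1{2\pi}\int_0^{2\pi}|\varphi(\theta+\pi)-\varphi(\theta)|^2\,\dd\theta=4\sum_{j\text{ odd}}|a_j|^2\le8\lambda .
\]
Divide by $\lambda$ and let $\lambda\to0$.
\end{proof}

\subsection{Further comments}
A round sphere has distortion exactly $\pi/2$. Gromov \cite{gro1} observed that the boundary of a tall solid cone over a disc does slightly better. Baader--Studer--Z\"ust \cite{bsz} computed the best value for such cones, $1.552\ldots$, and showed that the boundary of a regular simplex has distortion below $\pi/2$ when its dimension is at least $5$. To our knowledge, the closed manifolds previously known to embed with distortion below $\pi/2$ were spheres and their products. Metrics on $\sph^2$ without isometric circles were found by Ho \cite{ho} and by Balacheff--Croke--Katz \cite{bck}.

Two of our ingredients have precedents. The nearly flat cap in \S\ref{sec: models} imitates the base of Gromov's cone. The use of a Gaussian feature map to truncate Euclidean distances is standard in metric embedding theory; see for instance \cite{mn}.

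\section{Distortion below $\pi/2$ when there are no $1$-handles}\label{sec: proof}

The Main Theorem is a consequence of the following result.

\begin{theorem}\label{thm: handles}
There is an absolute constant $D_*<\pi/2$ with the following property. Let $\M$ be a compact connected smooth manifold of dimension $n\ge2$, possibly with boundary, which has a handle decomposition without $1$-handles. Then $\M$ embeds smoothly in some Euclidean space with distortion at most $D_*$.
\end{theorem}

The hypothesis means that $\M$ has a Morse function with a single local minimum $o$, all of whose other critical points have index at least $2$. If $\partial\M\neq\emptyset$, the boundary is a regular level on which the function attains its maximum. Every compact simply connected manifold of dimension $n\ge5$ has such a function, by Smale's cancellation of critical points of index $0$ and $1$; apply \cite[Theorem~8.1]{mil} to the complement of a ball.

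\begin{proof}[Proof of the Main Theorem]
Assume (1) and $n\neq4$. If $n\ge5$, Theorem~\ref{thm: handles} applies by the result just quoted. If $n\le3$, then $\M$ is diffeomorphic to $\sph^2$ or, by Perelman's theorem \cite{mt}, to $\sph^3$, and the theorem applies again. This gives (2). The last assertion for $n=4$ is also a case of Theorem~\ref{thm: handles}.

The other implications hold in every dimension. Given an embedding $\iota$ as in (2), the induced metric and $k_\lambda(x,y)=e^{-\lambda|\iota(x)-\iota(y)|^2}$ satisfy (3) with $D=D_*$. Lemma~\ref{lem: circle} gives $(3)\Rightarrow(4)\Rightarrow(1)$.
\end{proof}

The same argument, applied to a smooth regular neighbourhood in a Euclidean space of dimension at least $5$, settles the question for homotopy types without any exception.

\begin{corollary}
A finite connected simplicial complex is simply connected if and only if it is homotopy equivalent to a compact smooth submanifold of some Euclidean space, with boundary allowed, of distortion less than $\pi/2$. In that case the distortion can be taken to be at most $D_*$.
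\end{corollary}

We now prove Theorem~\ref{thm: handles}. The manifold will be placed in a cone with vertex $o$, so that the Morse function is proportional to the logarithm of the distance to the vertex. Points that are far apart in the Morse picture become almost orthogonal, and joining them through the vertex costs a factor close to $\sqrt2$. For this to work, we must be able to descend almost radially from every point, including points near a critical point. We arrange this by rolling up two of the descending directions into a thin capped cylinder. The circles of this cylinder would by themselves cost a factor $\pi/2$, but they can be shortened by moving towards the vertex.

\subsection{A kernel and its cone}
Let $A=\R\times\R^N\times\R^2$, with points $p=(t,\xi,z)$. We call $t$ the \emph{height}, $\partial_t$ the \emph{vertical} direction, and $\zeta=(\xi,z)$ the \emph{horizontal} part. No constant in this subsection or the next depends on $N$. Set
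\[
K(\xi,z):=e^{-|\xi|^2/2}\Big(1-\frac{|z|^2}{4}\Big)e^{-|z|^2/4}.
\]
The factor depending on $z$ is minus the Laplacian of $e^{-|z|^2/4}$ on $\R^2$. Hence $K$ is the Fourier transform of a probability measure with moments of all orders. There is therefore a smooth map $\Phi$ from $\R^{N+2}$ to the unit sphere of a separable real Hilbert space $\HH$ with $\langle\Phi(\zeta),\Phi(\zeta')\rangle=K(\zeta-\zeta')$. We have
\begin{equation}\label{eq: K}
K(\zeta)=1-\tfrac12|\zeta|^2+O(|\zeta|^4),\qquad K(\zeta)\le e^{-|\zeta|^2/4},\qquad \lim_{|\zeta|\to\infty}K(\zeta)=0 .
\end{equation}
In particular, $\Phi$ is an injective isometric immersion.

Define $W:A\to\HH$ by $W(t,\zeta)=e^t\Phi(\zeta)$. The length of the image of a path under $W$ is its \emph{weighted length} $\int e^t|\dd p|$. For two points $p,p'$ we write $r=e^t$, $r'=e^{t'}$ and
\begin{equation}\label{eq: chord}
\Delta(p,p')^2:=|W(p)-W(p')|^2=(r-r')^2+2rr'\big(1-K(\zeta-\zeta')\big).
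\end{equation}
By \eqref{eq: K},
\begin{equation}\label{eq: chord2}
\begin{aligned}
\Delta(p,p')&=\big(1+O(|p-p'|)\big)\,r\,|p-p'|\quad\text{as }|p-p'|\to0,\\
\Delta(p,p')&\ge C^{-1}\max(r,r')\min(1,|p-p'|).
\end{aligned}
\end{equation}
For $Y\subset A$, let $\ell_Y(p,p')$ be the infimum of the weighted lengths of the paths in $Y$ from $p$ to $p'$. The ratio $\ell_Y/\Delta$ is unchanged when $Y,p,p'$ are translated together.

Put
\[
\psi(\ell):=1-\cos\min(\ell,\pi),\qquad D_1:=\Big(\frac{2}{1-e^{-2}}\Big)^{1/2}=1.520\ldots
\]

\begin{lemma}\label{lem: ineq}
\begin{enumerate}[label=(\alph*)]
\item For all $(\xi,z)\neq0$,
\[
\psi\Big(\sqrt{2|\xi|^2+\tfrac{\pi^2}{4}|z|^2}\Big)<\frac{\pi^2}{4}\big(1-K(\xi,z)\big).
\]
\item For all $a\ge0$, we have $\psi(a)\le D_1^2\big(1-e^{-\psi(a)}\big)\le D_1^2\big(1-e^{-a^2/2}\big)$.
\end{enumerate}
\end{lemma}

The proof is elementary and is given in the Appendix.

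\begin{lemma}\label{lem: sector}
Let $p=(t,\zeta)$ and $p'=(t',\zeta')$, and let $\gamma:[0,1]\to\R^{N+2}$ be a constant-speed path of length $\ell$ from $\zeta$ to $\zeta'$. Suppose that $Y$ contains every point $(\tau,\gamma(\alpha))$ with $\tau\le(1-\alpha)t+\alpha t'$. Then
\begin{equation}\label{eq: sector}
\ell_Y(p,p')^2\le(r-r')^2+2rr'\psi(\ell).
\end{equation}
Consequently, if $\zeta\neq\zeta'$, then $(\ell_Y/\Delta)^2\le\max\big\{1,\ \psi(\ell)/(1-K(\zeta-\zeta'))\big\}$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is clear. Otherwise $e^{2\tau}(\dd\tau^2+\ell^2\dd\alpha^2)$ is the metric of a flat sector with polar coordinates $(e^\tau,\ell\alpha)$. If $\ell<\pi$, the straight segment between the two points is given by $\tau=\mathrm{const}-\log\cos(\ell\alpha-\alpha_0)$. This is a convex function of $\alpha$, so the segment lies in $Y$. If $\ell\ge\pi$, descend vertically from $p$, follow $\gamma$ at a very low height, and ascend to $p'$. The weighted length is arbitrarily close to $r+r'$. The last assertion follows from \eqref{eq: chord}.
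\end{proof}

\subsection{Local models}\label{sec: models}
Consider the $C^1$ function $h(s):=1-\max(1-20s,0)^2$ on $\R$ and the $C^1$ surface
\[
\Sigma:=\{(s,z)\in\R\times\R^2:\ |z|^2=h(s)\}.
\]
It consists of the half-cylinder $\{s\ge\frac1{20},\ |z|=1\}$ and a \emph{cap}, which is the graph of $s=\frac1{20}\big(1-\sqrt{1-|z|^2}\big)$ over the closed unit disc.

\begin{lemma}\label{lem: cap}
Any two points $(s,z),(s',z')\in\Sigma$ satisfy $d_\Sigma^2\le2|s-s'|^2+\frac{\pi^2}4|z-z'|^2$. If one of them lies in the cap, then $d_\Sigma$ is at most $1.45$ times their Euclidean distance.
\end{lemma}

\begin{proof}
On the half-cylinder, a helix gives $d_\Sigma^2\le|s-s'|^2+\frac{\pi^2}4|z-z'|^2$. Suppose that $(s,z)$ lies in the cap. Lift the segment $[z,z']$ to the cap and then, if necessary, follow a generator of the cylinder to $(s',z')$.

Over a chord of the disc the cap has the form $s=\mathrm{const}-\frac1{20}\sqrt{R^2-v^2}$, where $v$ is the signed distance from the midpoint of the chord. If the segment does not contain the midpoint, $s$ is monotone along our path. If it does, one endpoint has $|v|\le\frac12|z-z'|$. As $R-\sqrt{R^2-v^2}\le|v|$, the minimum of $s$ along the path is then at least $\min(s,s')-\frac1{40}|z-z'|$. In both cases the total variation of $s$ is at most $|s-s'|+\frac1{20}|z-z'|$. Thus
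\[
d_\Sigma\le|s-s'|+1.05\,|z-z'| .
\]
Both claims follow, since $2\cdot1.05^2<\pi^2/4$ and $1+1.05^2=1.45^2$.
\end{proof}

Let $c_0>0$ be a small constant. Let $P$ denote a linear subspace of $\R\times\R^N$ containing $\partial_t$. For a unit vector $e\in P$ and $c>0$, set
\[
\Sigma(P,e,c):=\{(v,z)\in P\times\R^2:\ |z|^2=c^2h(\langle e,v\rangle/c)\}.
\]
This is the product of $c\Sigma$, with axis $e$, and a Euclidean space.

\begin{definition}
A \emph{model} is a translate of one of the following subsets of $A$:
\begin{enumerate}[label=(M\arabic*)]
\item a linear subspace containing $\partial_t$, or its intersection with $\{t\le0\}$;
\item $P\times\{|z|=c\}$, with $c\ge c_0$;
\item $\Sigma(P,e,c)$, with $c\ge c_0$ and $\langle e,\partial_t\rangle=0$;
\item $\Sigma(P,e,c_0)$, with $\langle e,\partial_t\rangle\le0$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop: models}
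There are absolute constants $c_0>0$ and $D_0\in[1.53,\pi/2[$ such that every model $Y$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\ell_Y\le D_0\Delta$ on $Y\times Y$.
\item Every $p\in Y$ is joined in $Y$ to a point of height at most $t-5$ by a path of weighted length at most $1.005\,e^t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The \emph{cylindrical part} of (M4) is $\{\langle e,v\rangle\ge c_0/20\}\times\{|z|=c_0\}$. Its first factor is convex and is preserved by downward translations. Every point of (M4) is joined to the cylindrical part by a path of Euclidean length at most $2c_0$. The other models are themselves preserved by downward translations. This proves (b) for small $c_0$.

Call a pair $p,p'\in Y$ \emph{regular} if $Y$ is of type (M1)--(M3), or if both points lie in the cylindrical part of (M4). For a regular pair, Lemma~\ref{lem: sector} applies with
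\begin{equation}\label{eq: twoweight}
\ell^2\le2|\xi-\xi'|^2+\tfrac{\pi^2}{4}|z-z'|^2 .
\end{equation}
Indeed, take for $\gamma$ a segment in (M1), a helix in (M2) and (M4), and the product of a segment with a path from Lemma~\ref{lem: cap} in (M3).

\emph{Non-regular pairs.} Here $Y$ is of type (M4) and one of the points lies over the cap. If $|p-p'|\le\sqrt{c_0}$, then Lemma~\ref{lem: cap} and \eqref{eq: chord2} give $\ell_Y/\Delta\le1.45+O(\sqrt{c_0})$.

Suppose that $|p-p'|>\sqrt{c_0}$, and let $\bar r=\max(r,r')$. Move both points into the cylindrical part, which changes $\ell_Y$ and $\Delta$ by $O(c_0\bar r)$. For the new pair, let $a$ be the distance between the $\xi$-components. The helix has length $\ell\le a+\pi c_0$. The square root of the right-hand side of \eqref{eq: sector} is $O(\bar r)$-Lipschitz in $\ell$, so we may replace $\ell$ by $a$ at a cost $O(c_0\bar r)$. Since $K\le e^{-a^2/2}$ for this pair, Lemma~\ref{lem: ineq}(b) now gives
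\[
\ell_Y(p,p')\le D_1\Delta(p,p')+O(c_0\bar r).
\]
By \eqref{eq: chord2}, $\ell_Y/\Delta\le D_1+O(\sqrt{c_0})$. Fix $c_0$ so small that (b) holds and both bounds are at most $1.53$.

\emph{Regular pairs.} If $\zeta=\zeta'$, the ratio is $1$. The surface $\Sigma$ is $C^1$ and is a cylinder outside a compact set. So there is $r_0=r_0(c_0)>0$ such that, when $|\zeta-\zeta'|\le r_0$, we can take $\ell\le1.1\,|\zeta-\zeta'|$. After decreasing $r_0$, Lemma~\ref{lem: sector} and \eqref{eq: K} give $\ell_Y/\Delta\le\sqrt2$ for such pairs.

For the remaining pairs, use \eqref{eq: twoweight}. The function
\[
\frac{\psi\big(\sqrt{2|\xi|^2+\frac{\pi^2}{4}|z|^2}\big)}{1-K(\xi,z)}
\]
depends only on $(|\xi|,|z|)$. On $\{|\zeta|\ge r_0\}$ it is continuous, is less than $\pi^2/4$ by Lemma~\ref{lem: ineq}(a), and tends to $2$ at infinity. Its supremum there is therefore less than $\pi^2/4$. This proves (a).
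\end{proof}

The constants $c_0$ and $D_0$ are fixed from now on.

\subsection{Embeddings that look like the models}
We say that $C^1$ submanifolds $Y_j\subset A$ \emph{converge} to $Y$ if the following holds for every $R$. There is a compact piece of $Y$ containing $Y\cap B(0,R+1)$ such that, for large $j$, this piece has $C^1$ embeddings into $Y_j$ which tend to the inclusion in $C^1$ and whose images contain $Y_j\cap B(0,R)$. By the implicit function theorem, zero sets of functions converge in this sense if the functions converge in $C^1_{\rm loc}$ and $0$ is a regular value of the limit.

\begin{proposition}\label{prop: embed}
Let $\M$ and $o$ be as in Theorem~\ref{thm: handles}. For some $N$, there are proper $C^1$ embeddings $F_\Lambda:\M\setminus\{o\}\to A$, $\Lambda\ge1$, whose images $Y_\Lambda$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item There is a coordinate ball $B=\{|y|\le\delta\}$ centred at $o$ such that $B\setminus\{o\}$ is a sublevel set of the height, and on it
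\[
F_\Lambda(y)=\big(\Lambda^{3/2}\log|y|,\ \Lambda\xi_0+\Lambda y/|y|,\ 0\big).
\]
Here $\xi_0$ is fixed and $\R^n$ is regarded as a coordinate subspace of $\R^N$.
\item If $\Lambda_j\to\infty$ and $p_j\in Y_{\Lambda_j}$, then a subsequence of $Y_{\Lambda_j}-p_j$ converges to a model.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} Let $f$ be a Morse function as above. Each critical point other than $o$ has index at least $2$. After multiplying $f$ by a large constant, we therefore have disjoint Morse charts about these points, with coordinates $(w,x)\in\R^2\times\R^{n-2}$, in which
\[
f=f_i-\sigma+Q_i(x),\qquad\sigma:=|w|^2,\qquad Q_i(x)=\pm x_1^2\pm\dots\pm x_{n-2}^2 .
\]
We may assume that the $i$-th chart contains $V_i(4)$, where $V_i(\varrho):=\{\sigma+|x|^2\le\varrho^2\}$. Compose $f$ with an increasing function that is a translation on the values taken in these charts. In this way we arrange that $f=\log|y|$ on a small Morse ball $B$ about $o$, and that $B\setminus\{o\}$ is a sublevel set of $f$.

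Choose cut-off functions with disjoint supports: $\chi_i$ equal to $1$ on $V_i(3)$ and supported in the interior of $V_i(4)$, and $\chi_0$ equal to $1$ near $B$ and supported in the chart about $o$. Let $\beta\ge0$ be a smooth function with zero set $B\cup\bigcup_iV_i(2)$. Let $E$ be a smooth embedding of $\M$ in a Euclidean space. Define
\[
\Psi:=\big(\beta,\ \beta E,\ \chi_0,\ \chi_0\,y/|y|,\ (\chi_i,\chi_ix)_i\big):\M\setminus\{o\}\to\R^N .
\]
This map is an immersion where $\beta>0$. Two distinct points with the same image lie both in $B$ or both in the same $V_i(2)$. On $V_i(2)$, the map $\Psi$ is a constant plus $x$.

Let $b:\R\to[0,\infty[$ be smooth with zero set $]-\infty,1]$. On $V_i(4)$ put
\[
m:=\sqrt{1+4\Lambda|x|^2},\qquad s:=\frac{\Lambda^{3/2}\sigma}{m},\qquad c:=c_0+\Lambda\,b(\sigma+|x|^2),\qquad z_i:=c\sqrt{h(s/c)}\;\frac{w}{|w|}.
\]
The function $\tilde h(u):=h(u)/u$ is positive and $C^1$ on $[0,\infty[$, and
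\begin{equation}\label{eq: zi}
z_i=\big(\Lambda^{3/2}\,c\,\tilde h(s/c)/m\big)^{1/2}\,w .
\end{equation}
So $z_i$ is $w$ times a positive $C^1$ function. Finally, set
\[
F_\Lambda:=\Big(\Lambda^{3/2}f,\ \Lambda\Psi,\ \sum_i\chi_iz_i\Big).
\]

We use the following observation twice: if $G$ is a positive $C^1$ function on an open subset of the chart, then $(f,x,Gw)$ is an injective immersion there. Indeed, $(f,x)$ determines $(\sigma,x)$, and where $w\neq0$ the vector $Gw$ determines the angle of $w$. Where $w=0$ we have $\dd(Gw)=G\,\dd w$. Together with the properties of $\Psi$, this shows that $F_\Lambda$ is an injective $C^1$ immersion. It is proper and satisfies (a).

Next we determine the limit of $z_i/\Lambda$ as $\Lambda\to\infty$. Near a point outside $V_i(1)$ with $x\neq0$, the functions $c/\Lambda$, $m/\sqrt\Lambda$ and $s/c$ converge smoothly, the first two to positive limits, and \eqref{eq: zi} applies. Near a point outside $V_i(1)$ with $x=0$, we have $s/c\ge\frac1{20}$ for large $\Lambda$, so $z_i=cw/|w|$. Hence, outside $V_i(1)$, the map $z_i/\Lambda$ converges in $C^1_{\rm loc}$ to $w$ times a positive function. Since $|z_i|\le c$, it also converges uniformly on $V_i(4)$, with limit $0$ on $V_i(1)$. Let $\Theta$ be the uniform limit of $\Theta_\Lambda:=(\Psi,\Lambda^{-1}\sum_i\chi_iz_i)$.

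To prove (b), write $p_j=F_{\Lambda_j}(q_j)$ and assume that $q_j\to q\in\M$. We abbreviate $\Lambda_j$ to $\Lambda$ and pass to subsequences freely. If $q=o$, then near $p_j$ the set $Y_\Lambda$ is a vertical cylinder over a round sphere of radius $\Lambda$, and the limit is of type (M1). Two cases remain.

\emph{Step 2: $q\neq o$ and $q\notin\bigcup_iV_i(1)$.} By the observation above, $(f,\Theta)$ is an immersion at $q$ and takes the value $(f,\Theta)(q)$ only at $q$. So the points whose images stay at bounded distance from $p_j$ converge to $q$.

As $q$ is a regular point of $f$, there are coordinates $(\tau,v)$ near $q$ with $\tau=f$, and $\partial_v\Theta(q)$ is injective. Substitute $\tau=\tau(q_j)+\Lambda^{-3/2}t'$ and $v=v(q_j)+\Lambda^{-1}v'$. Then $F_\Lambda-p_j$ converges in $C^1_{\rm loc}$ to
\[
(t',v')\longmapsto\big(t',\ \partial_v\Theta(q)\,v'\big).
\]
Near $q$ we also have $|v-v(q_j)|\le C\big(|\Theta_\Lambda-\Theta_\Lambda(q_j)|+|\tau-\tau(q_j)|\big)$. Thus bounded sets of $(t',v')$ account for all points of $Y_\Lambda$ at bounded distance from $p_j$. If $q\in\partial\M$, the variable $t'$ is subject to an upper bound, which we may assume converges in $[0,\infty]$. The limit is of type (M1).

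\emph{Step 3: $q\in V_i(1)$.} All limits and estimates in this step are uniform on balls of fixed radius about $p_j$. The points of $\M$ whose images lie in such a ball can accumulate only at points with the same $f$ and $\Psi$ as $q$, that is, with the same $\sigma$ and $x$. For large $j$ they therefore lie in $V_i(2)$.

After a translation, use the coordinates $(t,X)\in P:=\R\times\R^{n-2}$, where $X=\Lambda x$ and $t=\Lambda^{3/2}(Q_i(x)-\sigma)$. Set
\[
S:=\Lambda^{-1/2}Q_i(X)-t=\Lambda^{3/2}\sigma .
\]
Regard $m$, $s$ and $c$ as functions on $P$:
\[
m=|\nabla S|\ge1,\qquad s=S/m,\qquad c=c_0+\Lambda\,b\big(\Lambda^{-3/2}S+\Lambda^{-2}|X|^2\big).
\]
Near $p_j$, the set $Y_\Lambda$ is then the hypersurface
\begin{equation}\label{eq: hyp}
|z|^2=c^2h(s/c)
\end{equation}
of $P\times\R^2$. The argument of $b$ tends to a number that is at most $1$, so $b\to0$ and $b'\to0$. Also $m=O(\Lambda^{1/2})$ and $|X|=O(\Lambda)$. Hence
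\[
c=o(\Lambda),\qquad\nabla c=b'\cdot\big(\Lambda^{-1/2}\nabla S+2X/\Lambda\big)\to0 .
\]
Both $\|\nabla^2S\|$ and $|\nabla m|$ are at most $2\Lambda^{-1/2}$. So $\nabla S/m$ converges to a constant unit vector $e$, with $\langle e,\partial_t\rangle=-\lim1/m\le0$, and $s=(1+o(1))s(p_j)+O(1)$.

Suppose first that $s/c\to\infty$ at $p_j$. Then \eqref{eq: hyp} reads $|z|=c$ on our balls. The limit is of type (M2) if $c(p_j)$ is bounded, and of type (M1) if $c(p_j)\to\infty$.

Suppose now that $s/c\to u<\infty$ at $p_j$. We may assume that either $c(p_j)=c_0$ for all $j$, or $c(p_j)>c_0$ for all $j$. In the first case $s$ is bounded. In the second case, $\sigma+|x|^2>1$ at $q_j$, while $\sigma=\Lambda^{-3/2}ms=O(c/\Lambda)\to0$. This forces $|x|\to1$ and $m\sim2\Lambda^{1/2}$, so $e$ is horizontal and $|\nabla m|/m=O(1/\Lambda)$. In both cases
\[
\nabla s=\frac{\nabla S}{m}-s\,\frac{\nabla m}{m}\longrightarrow e .
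\]
If $c(p_j)$ is bounded, \eqref{eq: hyp} converges to a model of type (M4) in the first case and (M3) in the second. If $c(p_j)\to\infty$, we are in the second case. Let $z_\infty=\lim z(p_j)/c(p_j)$, so that $|z_\infty|^2=h(u)$. The gradient of $\big(|z|^2-c^2h(s/c)\big)/c(p_j)$ converges to the constant vector
\[
\big(-h'(u)\,e,\ 2z_\infty\big)\in P\times\R^2 .
\]
This vector is horizontal. It is non-zero because $h$ and $h'$ have no common zero. So the limit is of type (M1).
\end{proof}

\subsection{From the models to a global bound}
Let $X_\Lambda:=W(Y_\Lambda)\cup\{0\}\subset\HH$.

\begin{proposition}\label{prop: global}
$\limsup_{\Lambda\to\infty}\distort(X_\Lambda)\le D_0$.
\end{proposition}

\begin{proof}
We claim that for large $\Lambda$, every $p\in Y_\Lambda$ is joined in $Y_\Lambda$ to a point of height at most $t-\log100$ by a path of weighted length at most $1.01\,e^t$. If not, take counterexamples $p_j$ with $\Lambda_j\to\infty$, and pass to a limit model by Proposition~\ref{prop: embed}(b). The path of Proposition~\ref{prop: models}(b) can be transferred to $Y_{\Lambda_j}-p_j$ for large $j$. Since $5>\log100$, this is a contradiction. Iterating the claim and summing a geometric series, we get
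\begin{equation}\label{eq: descent}
d_{X_\Lambda}(W(p),0)\le1.03\,|W(p)|\qquad\text{for all }p\in Y_\Lambda .
\end{equation}

Now suppose that the proposition fails. By \eqref{eq: descent}, pairs containing the vertex $0$ are not responsible. So there are $\e>0$, $\Lambda_j\to\infty$ and $p_j\neq p_j'$ in $Y_{\Lambda_j}$ with
\[
\frac{d_{X_{\Lambda_j}}\big(W(p_j),W(p_j')\big)}{\Delta(p_j,p_j')}\ge D_0+\e .
\]
We may assume that $Y_{\Lambda_j}-p_j$ converges to a model $Y$, and that one of three cases occurs.

If $|p_j-p_j'|\to\infty$, then either $K(\zeta_j-\zeta_j')\to0$ or $r_jr_j'/(r_j^2+r_j'^2)\to0$ along a subsequence. By \eqref{eq: chord}, $\Delta^2=(1+o(1))(r_j^2+r_j'^2)$. Joining the points through the vertex, \eqref{eq: descent} bounds the upper limit of the ratio by $1.03\sqrt2<D_0$.

If $p_j'-p_j\to0$, the $C^1$ convergence provides paths from $p_j$ to $p_j'$ of Euclidean length $(1+o(1))|p_j-p_j'|$. By \eqref{eq: chord2}, the ratio tends to $1$.

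If $p_j'-p_j\to p'\neq0$, then $p'\in Y$. By Proposition~\ref{prop: models}(a), there is a path in $Y$ from $0$ to $p'$ of weighted length less than $(D_0+\e/2)\Delta(0,p')$. Transferring it to $Y_{\Lambda_j}-p_j$ shows that the ratio is less than $D_0+\e$ for large $j$.

Each case is a contradiction.
\end{proof}

\subsection{Rounding the vertex}
Set $D_*:=\frac12(D_0+\frac\pi2)$. Fix $\Lambda$ and $D_2\in\,]D_0,D_*[$ with $\distort(X_\Lambda)\le D_2$. By Proposition~\ref{prop: embed}(a), in a neighbourhood of $0$ the set $X_\Lambda$ coincides with the cone
\[
\mathcal{C}:=\{r\,\Phi(\Lambda\xi_0+\Lambda\omega,0):\ r\ge0,\ \omega\in\sph^{n-1}\}.
\]
We replace its vertex by a flat piece.

\begin{lemma}\label{lem: vertex}
There is a smooth family of embeddings $U_\mu$, $\mu\in\R$, of $\sph^{n-1}$ into the unit sphere of $\HH\oplus\R^n$ with the following properties. For $\mu\le-1$ we have $U_\mu(\omega)=(0,\omega)$. For $\mu\ge0$ we have $U_\mu(\omega)=\Phi(\Lambda\xi_0+\Lambda\omega,0)$. For small $\e>0$, the set
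\[
Z_\e:=\{r\,U_{\e\log r}(\omega):\ r>0,\ \omega\in\sph^{n-1}\}\cup\{0\}
\]
has distortion at most $1.53$.
\end{lemma}

\begin{proof}
Put $G_a(\omega):=\Phi(\Lambda\xi_0+a\omega,0)$. As $\mu$ decreases from $0$ to $-1$, let $U_\mu$ run first through the maps $G_a$, with $a$ going from $\Lambda$ to $1$, and then through the maps $(\cos\alpha\;G_1(\omega),\ \sin\alpha\;\omega)$, with $\alpha$ going from $0$ to $\pi/2$. Parametrize so that the family is smooth.

Each $U_\mu$ multiplies lengths by a constant $a\ge1$, with $a=1$ in the second stage. If $\theta$ is the angle between $\omega$ and $\omega'$, then
\[
\langle U_\mu(\omega),U_\mu(\omega')\rangle\le e^{-\psi(a\theta)} .
\]
In the first stage this holds because $a^2(1-\cos\theta)\ge\psi(a\theta)$ for $a\ge1$. In the second it holds because, in addition, $\cos\theta\le e^{-(1-\cos\theta)}$. In the cone $\mathcal{C}_\mu$ over $U_\mu(\sph^{n-1})$, the squared intrinsic distance is $(r-r')^2+2rr'\psi(a\theta)$. So Lemma~\ref{lem: ineq}(b) gives $\distort(\mathcal{C}_\mu)\le D_1$.

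Take two distinct points of $Z_\e$, with norms $r\ge r'$, and put $\mu=\e\log r$. Define a bijection $T:\mathcal{C}_\mu\to Z_\e$ by $T(\varrho\,U_\mu(\omega))=\varrho\,U_{\e\log\varrho}(\omega)$. At radius $\varrho\le r$, the differential of $T-\mathrm{id}$ has norm at most $C\e(1+\log(r/\varrho))$, where $C$ depends only on the family.

Let $\gamma$ be a shortest path in $\mathcal{C}_\mu$ between the preimages of the two points, and let $L$ be its length. It develops either into a segment in a planar disc of radius $r$, starting on the boundary, or into two radial segments. We have $\int_\gamma(1+\log(r/\varrho))\le8L$. Indeed, if $L\le r/2$ then $\varrho\ge r/2$ on $\gamma$, and in any case the integral is at most $2\int_0^r(1+\log(r/\varrho))\,\dd\varrho=4r$. Hence $T\gamma$ has length at most $(1+8C\e)L$, and its endpoints are at distance at least $(D_1^{-1}-8C\e)L$. Since $D_1<1.53$, the lemma follows.
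\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: handles}]
Fix $Z=Z_\e$ as in Lemma~\ref{lem: vertex}. It agrees with $\mathcal{C}$ outside the unit ball and with $\R^n$ near $0$. For small $\eta>0$, let $X$ be obtained from $X_\Lambda$ by replacing its part in $B(0,\eta)$ with that of $\eta Z$. Then $X$ agrees with $\eta Z$ in a ball about $0$ whose radius does not depend on $\eta$.

The set $X$ is the image of a $C^1$ embedding $\iota:\M\to\HH\oplus\R^n$. Outside $B$ we take $\iota=W\circ F_\Lambda$, and on $B$ we take
\[
\iota(y)=\varrho(|y|)\;U_{\e\log(\varrho(|y|)/\eta)}\big(y/|y|\big).
\]
Here $\varrho$ is a smooth function with positive derivative, equal to $|y|$ near $0$ and to $|y|^{\Lambda^{3/2}}$ near $\delta$. In particular, $\iota$ is linear near $y=0$.

We claim that $\distort(X)\le D_2+O(\sqrt\eta)$. Let $p,p'\in X$ with $|p|\ge|p'|$.
\begin{itemize}
\item If $|p|\le\sqrt\eta$, an almost shortest path in $\eta Z$ stays in $B(0,5\sqrt\eta)$, and so lies in $X$.
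\item If $|p|>\sqrt\eta$ and $|p-p'|\le\sqrt\eta/4$, an almost shortest path in $X_\Lambda$ avoids $B(0,\eta)$, and so lies in $X$.
\item In the remaining case $|p-p'|>\sqrt\eta/4$. If $p'\in B(0,\eta)$, first move it to the boundary of this ball within $\eta Z$. Then take an almost shortest path in $X_\Lambda$, and replace the part between its first and last visits to the closed ball by a path in $\eta Z$. These changes cost $O(\eta)$ in length.
\end{itemize}
This proves the claim. Fix $\eta$ so that $\distort(X)<D_*$.

Finally, as $\M$ is compact, the compositions of $\iota$ with an increasing and exhausting sequence of finite-rank orthogonal projections converge to $\iota$ in $C^1$. Each of them can be approximated in $C^1$ by smooth maps. So there are smooth maps $\iota_j$ into finite-dimensional subspaces with $\iota_j\to\iota$ in $C^1$. Since $X$ has finite distortion, $\iota_j\circ\iota^{-1}$ is $(1+o(1))$-bi-Lipschitz for the ambient distances. For large $j$, the map $\iota_j$ is therefore a smooth embedding with distortion at most $D_*$.
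\end{proof}

The absence of $1$-handles was used only to find the two descending coordinates $w$. With a single descending coordinate, the thin cylinder would be replaced by two nearby sheets, and the distortion would be large. By Lemma~\ref{lem: circle}, this cannot be repaired when $\pi_1(\M)\neq0$.

\section{Remarks}

The Main Theorem exhibits a gap. For a closed connected manifold of dimension $\neq4$, the infimum of the distortion over all smooth embeddings in Euclidean spaces is either at most $D_*$ or at least $\pi/2$, and the fundamental group decides which. We have not estimated $\pi/2-D_*$. The proof gives no control on the dimension of the ambient space.

The answer to the question of \cite{cmo} is stable under perturbation. Let $g$ be the metric induced by an embedding as in (2), and let $g\le g'\le\kappa^2g$ with $\kappa D_*<\pi/2$. Then $g'$ satisfies (3) with $D=\kappa D_*$, so it has no isometric circle either. We emphasise that (3) concerns kernels comparable to $e^{-\lambda d_g^2}$. It does not assert that the geodesic Gaussian kernel itself is positive definite.

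The modification of the Gaussian in the variable $z$ is essential to the proof. For opposite points on a circle of small radius $c$, the squared ratio in Lemma~\ref{lem: sector} is
\[
\frac{\pi^2}{4}\Big(1-\Big(\frac{\pi^2}{12}-\frac34\Big)c^2+O(c^4)\Big).
\]
With the Gaussian $e^{-|z|^2/2}$, the number $\frac34$ would be replaced by $1$, and the correction would have the wrong sign.

In dimension four, Theorem~\ref{thm: handles} covers the $K3$ surface, $\sph^2\times\sph^2$, $\mathbb{C}\mathbf{P}^2$ and their connected sums with either orientation; see \cite{gs}. Whether every simply connected closed smooth $4$-manifold has a handle decomposition without $1$-handles is Problem~4.18 in Kirby's list \cite{kir}. A positive answer would remove the restriction $n\neq4$. The following question may be easier.

\begin{q*}
Does every simply connected closed smooth $4$-manifold embed smoothly in some Euclidean space with distortion less than $\pi/2$?
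\end{q*}

\appendix
\section*{Appendix. Proof of Lemma~\ref{lem: ineq}}

Part (b) holds because $y/(1-e^{-y})$ is increasing and $\psi(a)\le\min(2,a^2/2)$.

For (a), put $k(\ell):=1-\frac4{\pi^2}\psi(\ell)$, so that $k\ge1-8/\pi^2>0$. Let $u=|z|^2/4$, $\ell_0=\pi\sqrt u$ and $\ell=\sqrt{2|\xi|^2+\ell_0^2}$. We must show that
\[
e^{-|\xi|^2/2}(1-u)e^{-u}<k(\ell)\qquad\text{unless }\xi=0\text{ and }u=0 .
\]

First, $(1-u)e^{-u}<k(\ell_0)$ for $u>0$. This is clear for $u\ge1$. For $0<u<1$, the Taylor series give
\[
k(\ell_0)\ge1-2u+\frac{\pi^2}{6}u^2-\frac{\pi^4}{180}u^3,\qquad(1-u)e^{-u}\le1-2u+\frac32u^2-\frac23u^3+\frac5{24}u^4 .
\]
The difference is at least $0.14\,u^2+0.12\,u^3-0.21\,u^4>0$.

Second, $e^{\ell^2/4}k(\ell)$ is strictly increasing on $[0,\infty[$. For $\ell\ge\pi$, the function $k$ is constant. For $0<\ell<\pi$, the derivative is positive if and only if
\[
\frac{2\sin\ell}{\ell}-\cos\ell<\frac{\pi^2}{4}-1=1.467\ldots
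\]
For $\ell\ge2$, the left-hand side is at most $\sqrt{1+4/\ell^2}\le\sqrt2$. For $\ell\le2$, it is at most $1+\frac{\ell^2}6-\frac{\ell^4}{40}+\frac{\ell^6}{720}$. This polynomial is increasing for $\ell\ge0$ and equals $\frac{61}{45}<1.36$ at $\ell=2$.

Since $\ell^2-\ell_0^2=2|\xi|^2$, the two facts give
\[
k(\ell)\ge e^{-|\xi|^2/2}k(\ell_0)\ge e^{-|\xi|^2/2}(1-u)e^{-u}.
\]
The first inequality is strict if $\xi\neq0$, and the second is strict if $u>0$. \qed

\end{document}
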